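# How Much Complementarity Can Prices Coordinate?

Claude

*Autonomous unpublished manuscript*

Walrasian prices computed on a large random sample of buyers are known to work well on a fresh sample, whatever the form of the valuations. When goods are complements, however, the sample may have no Walrasian prices. We ask how much complementarity a random market with many goods can bear before prices stop clearing it, and we find a sharp threshold. Our market has $k$ goods in equal supply and $n\ge k^6$ independent single-minded buyers, who want uniformly random bundles of bounded size. A positive fraction want just one good, and values have densities that are positive and Lipschitz near the clearing price. Let $b$ be the average number of *other* goods wanted by a marginal buyer of a given good. We give two results as $k\to\infty$. First, if $b<1$, then with high probability there are prices that leave nobody indifferent and clear all but an asymptotically Poisson number of goods, each of which is off by one unit. An exact equilibrium exists with probability tending to $e^b\sqrt{(1-b)/(1+b)}$. Second, if $b>1$, then with probability $1-e^{-\Omega(k)}$ every price vector misses the supply by $\Omega(k)$ units in total, however ties are broken. At $b=1$ the probability of equilibrium tends to zero.

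Categories and Subject Descriptors: F.0 [**Theory of Computation**]: General

General Terms: Economics, Theory

Additional Key Words and Phrases: Walrasian equilibrium, complements, overdemand, phase transition

> *"Of course, these adjustments are probably never 'perfect' in the sense in which the economist conceives of them in his equilibrium analysis."*
>
> — Friedrich A. Hayek, The Use of Knowledge in Society

## 1. INTRODUCTION

Hsu et al. [2016] examined two gaps in the claim that prices coordinate markets. For generic matroid-based valuations, they showed that uncoordinated tie-breaking at the minimal Walrasian prices overdemands each good by at most one unit. For arbitrary valuations, they showed that the Walrasian prices of a large sample nearly clear a second sample. The second result starts from a random market that has Walrasian prices. Substitutes guarantee this [Kelso and Crawford 1982], but three buyers who want the three pairs from three goods can already rule it out. Does a typical market with many goods tolerate some complements, and if so, how many?

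We show that the answer is governed by a branching process of indifferences. Adding a unit of one good brings in a marginal buyer. She needs other goods as well, and so displaces their marginal buyers, who release further goods in turn. If this process dies out, prices can clear almost every good exactly. If it survives, they cannot.

For a concrete case, let a fraction $\gamma$ of the buyers want three random goods and the rest want one. A buyer who wants $j$ goods has a value uniform on $[j-1,j+1]$, and supply equals expected demand at a price of $1$ per good. With $n\ge k^6$ buyers, the threshold is $\gamma=1/4$. The limiting probability of an exact equilibrium is about $0.95$ at $\gamma=0.1$ and $0.65$ at $\gamma=0.2$. For any fixed $\gamma$ strictly between $1/4$ and $1$, it is exponentially small in $k$, and enlarging the population and supply further does not help. These statements concern clearing to the unit. On both sides of the threshold the error can be made a vanishing fraction of supply.

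An equilibrium exists exactly when the allocation linear program has an integral optimum [Bikhchandani and Mamer 1997], so our results also locate an integrality threshold for random packing programs. Earlier work identifies the preferences that guarantee existence in *every* market [Danilov et al. 2001; Baldwin and Klemperer 2019; Jagadeesan and Teytelboym 2024], or passes to a continuum of buyers, where complements do no harm [Azevedo et al. 2013]. With bounded bundles, rounding the linear program misses supply by $O(1)$ per good [Nguyen et al. 2016], and hence by $O(k)$ in total. In our markets this total improves to a stochastically bounded number below the threshold, and is optimal above it. We know of no earlier proof of such a threshold for Walrasian equilibrium.[^1]

[^1]: The closest rigorous results concern markets without money. Stable matchings with couples exist with high probability when couples are sufficiently rare, and can fail with constant probability when they are a constant fraction [Kojima et al. 2013; Ashlagi et al. 2014]. Random roommates instances typically have no solution [Chin and Michelen 2026]. Statistical physics methods predict transitions in random auctions with unit supply [Galla et al. 2006] and in covering programs [Takabe and Hukushima 2014].

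## 2. THE MARKET AND ITS BRANCHING NUMBER

We first describe the market. Fix a maximum bundle size $d$, probabilities $\nu_1,\dots,\nu_d$ with $\nu_1>0$, and densities $f_1,\dots,f_d$ on $[0,\infty)$. Sizes with $\nu_j=0$ are ignored. Fix also a price $P>0$, and assume that each $f_j$ is positive and Lipschitz near $jP$.

Each of $n$ independent buyers draws a size $j$ with probability $\nu_j$. She then independently draws a uniformly random bundle $a$ of $j$ goods and a value $v$ with density $f_j$. She values any set containing $a$ at $v$, and other sets at zero. We identify bundles with vectors in $\{0,1\}^k$. Every good has the same integer supply $s$, which is within $1$ of its expected demand at $p^*=P\mathbf 1$. Thus $s=\Theta(n/k)$.

Throughout, $k\to\infty$ and $n\ge k^6$. Constants may depend on $d,\nu,f,P$, and all estimates are uniform in $n$.

Purchases $x\in[0,1]^n$ are *consistent* with prices $p$ if $x_i=1$ whenever $v_i>a_i\cdot p$ and $x_i=0$ whenever $v_i<a_i\cdot p$. Actual purchases have $x\in\{0,1\}^n$. Fractional ones appear only in proofs.

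*Definition* 2.1 *Mismatch.* For $p\ge0$ and consistent purchases with total demand $X=\sum_i x_ia_i$, the *mismatch* is
$$\sum_g (X_g-s)^+ +\sum_{g:\,p_g>0}(s-X_g)^+ .$$

A Walrasian equilibrium is a price vector with consistent actual purchases and mismatch zero.

*Definition* 2.2 *Branching number.* The *branching number* of the market is
$$b=\frac{\sum_j j(j-1)\,\nu_jf_j(jP)}{\sum_j j\,\nu_jf_j(jP)} .$$

Informally, we pick a buyer who is on the margin of buying a given good, and count the other goods in her bundle. In the example above, $b=6\gamma/(1+2\gamma)$. If no bundle has more than two goods, then $b<1$.

When $b<1$, prices do nearly the whole job, and buyers have no ties to break.

THEOREM 2.3. *In the market above, suppose $b<1$, and let $\lambda=\frac12\ln\frac{1+b}{1-b}-b$. There is a random variable $N$, converging in distribution to Poisson$(\lambda)$, such that with probability $1-o(1)$:*

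1. *there are positive prices at which no buyer is indifferent, $k-N$ goods clear exactly, and each other good is off by one unit; and*
2. *a Walrasian equilibrium exists if and only if $N=0$.*

*In particular, an equilibrium exists with probability tending to $e^{-\lambda}=e^b\sqrt{(1-b)/(1+b)}$.*

When $b>1$, even a coordinator who chooses the prices and breaks every tie cannot come close to this.

THEOREM 2.4. *In the market above, if $b=1$, the probability that a Walrasian equilibrium exists tends to $0$. If $b>1$, there is a $c>0$ such that for all large $k$, with probability at least $1-e^{-ck}$, every price vector and all actual purchases consistent with it have mismatch at least $ck$.*

The order $k$ is correct. A basic optimum of the linear program splits at most $k$ buyers, and rounding it gives mismatch at most $dk$.

## 3. THE LAW OF THE INDIFFERENT BUYERS

Both theorems rest on a description of the buyers who are indifferent when the market clears fractionally. To handle approximate clearing, we need this description for every supply vector near $s\mathbf 1$, with multiplicative error.[^2]

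[^2]: The change of variables in Proposition 3.4 is the usual way to count vertices of a random hyperplane arrangement [Schneider and Weil 2008]. The resulting law on bases is determinantal in the sense of Lyons [2003].

We first show that prices with small mismatch are close to $p^*$. Put
$$\rho=k^{-5/4},\qquad \mathcal B=\{p:\|p-p^*\|_\infty<\rho\}.$$
For large $k$, all prices in $\mathcal B$ are positive.

LEMMA 3.1. *For large $k$ there is an event $G$, of probability at least $1-e^{-k}$, on which the following hold. At every price vector, the indifferent buyers have linearly independent bundles. Every $p\ge0$ that admits consistent, possibly fractional, purchases with mismatch at most $2k$ lies in $\mathcal B$.*

PROOF. A dependence among the bundles of indifferent buyers forces a linear relation among their values. There are finitely many such relations to consider, and each has probability zero. Also, almost surely nobody is indifferent at $p^*$. Let $x^*$ and $X^*$ be the purchases and total demand there.

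We require two further properties.

- For each $g$, each of the intervals $(P-\rho,P)$ and $(P,P+\rho)$ contains the values of at least $c_1n\rho/k$ buyers who want only $g$. For small $c_1>0$, Chernoff's bound gives failure probability at most $2k e^{-\Omega(n\rho/k)}$.
- $\|X^*-s\mathbf 1\|_1\le C_1\sqrt{nk}$. The mean of the left side is at most $\sqrt{dnk}+k$, and one buyer changes it by at most $2d$. For large $C_1$, McDiarmid's inequality gives failure probability at most $e^{-2k}$.

Now let $(p,x)$ have total demand $X$ and mismatch at most $2k$. Put $\Delta=p-p^*$, and suppose $m=\|\Delta\|_\infty\ge\rho$. Every term $(x_i^*-x_i)\,a_i\cdot\Delta$ is nonnegative. By the first property, applied to a good with $|\Delta_g|=m$, at least $c_1n\rho/k$ of these terms equal $m$. Therefore
$$m\,c_1n\rho/k\le\Delta\cdot(X^*-s\mathbf 1)+\Delta\cdot(s\mathbf 1-X)\le m\,(C_1\sqrt{nk}+2k).$$
The last step holds because unsold units of a free good contribute negatively to $\Delta\cdot(s\mathbf 1-X)$. But $n\rho/k\ge k^{1/4}\sqrt{nk}$, a contradiction for large $k$. ∎

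A *basis* $A$ is a set of $k$ linearly independent bundles, which we also view as the columns of a matrix. For $y\in\mathbb Z^k$, let $V(A,y)$ be the event that at some $p\in\mathcal B$:

- exactly $k$ buyers are indifferent, and their bundles form $A$; and
- the buyers who strictly want their bundles have total demand $y$.

To single out one such price, we perturb the supply. Fix $\eta\in\mathbb R^k$ with $\|\eta\|_1\le1$ such that, for every basis $A$, every coordinate of $A^{-1}\eta$ is nonzero and smaller than $1/|\det A|$ in absolute value. Any sufficiently short generic vector will do. For $t\in\mathbb Z^k$, define
$$Y(A,t)=\{y\in\mathbb Z^k: A^{-1}(t+\eta-y)\in(0,1)^k\}.$$

The coordinates of a vector in $A^{-1}\mathbb Z^k$ are multiples of $1/|\det A|$. So for integral $y$, no coordinate of $A^{-1}(t+\eta-y)$ is an integer. It follows that $Y(A,t)$ contains exactly one point of each coset of $A\mathbb Z^k$, and has $|\det A|$ elements. For each of them,
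$$\tau=A^{-1}(t-y)$$
lies in $[0,1]^k$. For exactly one of them, which we call $y_0(A,t)$, the vector $\tau$ is integral.

Call $t\in\mathbb Z^k$ *nearby* if $\|t-s\mathbf 1\|_1\le k$.

LEMMA 3.2. *Let $t$ be nearby, and consider the events $V(A,y)$ with $y\in Y(A,t)$.*

1. *They are disjoint, and each can be witnessed by at most one price vector.*
2. *On $G$, one of them occurs.*
3. *If $V(A,y)$ occurs, then some prices admit consistent actual purchases with total demand $t$ if and only if $y=y_0(A,t)$.*

PROOF. Suppose $x$ and $x'$ have the same total demand and are consistent with $p$ and $p'$ respectively. Then
$$\sum_i(x_i-x_i')(v_i-a_i\cdot p)=\sum_i(x_i-x_i')(v_i-a_i\cdot p').$$
The terms on the left are nonnegative and those on the right are nonpositive, so all vanish. Hence each of $x,x'$ is consistent with both price vectors.

For (1), a witness $p$ admits purchases with total demand $t+\eta$ in which all $k$ indifferent buyers are strictly fractional. These buyers must also be indifferent at any witness of any of the events. Their bundles form a basis, so that witness equals $p$. The price determines $A$ and $y$.

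For (2), maximize $\sum_i v_ix_i$ over $x\in[0,1]^n$ subject to $\sum_i x_ia_i\le t+\eta$. Duality gives prices $p\ge0$ consistent with $x$, and the constraint for $g$ is tight if $p_g>0$. The mismatch is at most $k+1$, so $p\in\mathcal B$ and total demand equals $t+\eta$. Let $y$ be the demand of the buyers who strictly want their bundles. Extend the indifferent bundles to a basis $A$ using singletons. Since $A^{-1}(t+\eta-y)$ has no integer coordinate, no singleton was added, and $y\in Y(A,t)$.

For (3), giving the indifferent buyers the fractions $\tau$ yields total demand $t$. By the first paragraph, any purchases with total demand $t$ that are consistent with some prices are consistent with the witness. They therefore give the indifferent buyers exactly the fractions $\tau$. ∎

Next, the buyers who want a single good smooth out the distribution of total demand. Let $h_p(y)$ be the probability that $n-k$ independent buyers have total demand $y$ at prices $p$.

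LEMMA 3.3. *Uniformly over $p\in\mathcal B$ and $y\in\mathbb Z^k$ with $\|y-s\mathbf 1\|_1\le(d+1)k$,*
$$h_p(y)=(1+o(1))\,h_p(s\mathbf 1)+o(n^{-k}).$$

PROOF. Fix a good $g$. A buyer purchases nothing with probability $q_0=\Omega(1)$, and purchases $\{g\}$ with probability $q_g=\Omega(1/k)$. Consider the multinomial vector that counts the buyers making each possible purchase, and let $m_0,m_g$ be these two counts. Except with probability $\beta=e^{-\Omega(\rho^2n/k)}$, both are within a factor $1\pm\rho$ of their means.

Decreasing $m_0$ by one and increasing $m_g$ by one is an injection on count vectors. It adds the unit vector $e_g$ to total demand. When both counts are typical, it multiplies probability by
$$\frac{m_0\,q_g}{(m_g+1)\,q_0}=1+O(\rho).$$
The reverse switch behaves in the same way. Thus for every $z\in\mathbb Z^k$,
$$h_p(z\pm e_g)\ge(1-O(\rho))\,h_p(z)-\beta .$$

Apply this along a shortest lattice path between $y$ and $s\mathbf 1$, in both directions. The multiplicative error is $1+O(\rho k)=1+o(1)$, and the additive error is $O(k\beta)$. Finally, $\rho^2n/k\ge kn^{1/4}$, so $k\beta=o(n^{-k})$. ∎

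For a bundle $a$ of size $j$, put $w_a=\nu_jf_j(jP)/\binom kj$. Write
$$w^A=\prod_{a\in A}w_a,\qquad Z_r=\sum_{\text{bases }A}|\det A|^r\,w^A,\qquad D=\sum_{a\ni g}w_a=\Theta(1/k).$$
The matrix $\sum_a w_a\,aa^{\mathsf T}$ has diagonal entries $D$ and off-diagonal entries $Db/(k-1)$. By the Cauchy–Binet formula, its determinant is $Z_2$. Hence
$$Z_2=D^k(1+b)\Big(1-\frac b{k-1}\Big)^{k-1}=(1+o(1))\,(1+b)e^{-b}D^k. \tag{1}$$

PROPOSITION 3.4. *Uniformly over nearby $t$, bases $A$ and $y\in Y(A,t)$,*
$$\Pr[V(A,y)]=(1+o(1))\,\frac{|\det A|\,w^A}{Z_2}.$$

PROOF. There are $(n)_k=n(n-1)\cdots(n-k+1)$ ways to assign distinct buyers to the bundles of $A$. Their values determine $p$ through the equations $v=a\cdot p$, and this change of variables has Jacobian $|\det A|$. The witness is unique, so
$$\Pr[V(A,y)]=(n)_k\,|\det A|\int_{\mathcal B}\ \prod_{a\in A}\frac{\nu_{|a|}f_{|a|}(a\cdot p)}{\binom k{|a|}}\ h_p(y)\,dp .$$
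The product equals $(1+O(\rho))^kw^A=(1+o(1))w^A$. Since $\|y-t\|_1=\|A\tau\|_1\le dk$, Lemma 3.3 applies. It gives
$$\Pr[V(A,y)]=|\det A|\,w^A\big((1+o(1))\kappa+o(1)\big),\qquad \kappa=(n)_k\int_{\mathcal B}h_p(s\mathbf 1)\,dp .$$

To find $\kappa$, sum over $A$ and $y\in Y(A,s\mathbf 1)$. By Lemma 3.2, the left sides sum to $1-o(1)$. The right sides sum to $Z_2((1+o(1))\kappa+o(1))$. As $Z_2\to0$, we get $\kappa Z_2\to1$ and $\kappa\to\infty$, so the additive error is absorbed. ∎

## 4. CYCLES OF INDIFFERENCE BELOW THE THRESHOLD

We now turn sums over bases into probabilities for a random directed graph, which plays the role of the swap graph of Hsu et al. [2016].

Let each good $g$ independently draw a bundle $a^g\ni g$, choosing $a$ with probability $w_a/D$. The other goods in $a^g$ are the *partners* of $g$. Their number is at most $d-1$ and has mean $b$, and given their number they are uniformly random. Let $\Gamma$ have an arc from each good to each of its partners. Let $M$ be the matrix whose $g$th column is $a^g$. Thus $M$ has unit diagonal, and
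$$(M\tau)_h=\tau_h+\sum_{g\to h}\tau_g .$$

An *ordering* of a basis $A$ is an arrangement of its columns with unit diagonal. The number of orderings is the permanent $\operatorname{per}A\ge1$. Each ordering equals $M$ with probability $w^A/D^k$, so
$$\Pr[\text{the columns of }M\text{ form }A]=\operatorname{per}(A)\,w^A/D^k. \tag{2}$$
Expanding over permutations shows that $\operatorname{per}M$ counts the collections of vertex-disjoint directed cycles in $\Gamma$, including the empty collection. The determinant is the same count with a factor $-1$ for each even cycle.

Let $U$ be the set of goods reachable from directed cycles, including the goods on them. Call $\Gamma$ *tame* if each good in $U$ receives exactly one arc from $U$. The next lemma is a standard calculation for sparse random digraphs (compare Karp [1990]).

LEMMA 4.1. *For any $b$, the numbers of cycles of fixed lengths $\ell\ge2$ converge jointly to independent Poisson variables with means $b^\ell/\ell$. If $b<1$, then $\Gamma$ is tame with probability $1-O(1/k)$, and the total numbers of odd and even cycles converge to independent Poisson variables with means $\lambda$ and $\lambda'=-\frac12\ln(1-b^2)$.*

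PROOF. A given arc is present with probability $b/(k-1)$, and arcs with different tails are independent. For fixed $r$, any $r$ given arcs with a common tail are all present with probability $O(k^{-r})$.

It follows that the expected number of tuples of disjoint cycles of lengths $\ell_1,\dots,\ell_r$ tends to $\prod_i b^{\ell_i}/\ell_i$. A tuple of distinct cycles that are not disjoint has more arcs than vertices, and such tuples contribute $O(1/k)$. The method of moments gives the first claim. The expected number of $\ell$-cycles is at most $2b^\ell/\ell$ for every $\ell$, which extends the claim to the totals when $b<1$. The sums of $b^\ell/\ell$ over odd $\ell\ge3$ and over even $\ell\ge2$ are $\lambda$ and $\lambda'$.

For tameness we may assume $0<b<1$. Every good in $U$ receives at least one arc from $U$. Suppose some good receives two. Starting with the first arc, walk backwards inside $U$ until a visited good is reached. Then do the same with the second arc. This produces a subgraph with $m$ vertices and $m+1$ arcs, for some $m$. It has one of at most $m^3$ shapes, and all but three of its vertices have out-degree one. The expected number of such subgraphs is at most
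$$\sum_{m\le k}m^3k^m\cdot O\big(b^m(k-1)^{-m-1}\big)=O(1/k).\qquad∎$$

In a tame graph, each odd cycle contributes an independent parity obstruction, which costs one unit of mismatch to repair.

PROOF OF THEOREM 2.3. Let $\mathcal A_m$ be the set of bases with an ordering whose graph is tame and has exactly $m$ cycles, all odd. Fix such an ordering $M$ for each of these bases. The cycles of a tame graph are disjoint, so $|\det A|=\operatorname{per}A=2^m$. In particular, the sets $\mathcal A_m$ are disjoint.

For a cycle $C$, let $U_C$ be the set of goods reachable from it. By tameness these sets are disjoint, and $M(\frac12\mathbf 1_{U_C})=\mathbf 1_{U_C}$ is integral. Sums of the vectors $\frac12\mathbf 1_{U_C}$ thus give $2^m$ distinct elements of $M^{-1}\mathbb Z^k/\mathbb Z^k$, which is all of them.

Consequently, the points $y\in Y(A,s\mathbf 1)$ correspond bijectively to sets of cycles. The vector $\tau$ equals $\frac12$ on $U_C$ for each chosen cycle $C$, and is $0$ or $1$ elsewhere. On the event $V(A,y)$, let $N$ be the number of chosen cycles. If no such event occurs for any $m$, set $N=0$.

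*The law of $N$.* Let $E_{m,j}$ be the event that some $V(A,y)$ occurs with $A\in\mathcal A_m$ and exactly $j$ chosen cycles. By Proposition 3.4 and (2),
$$\Pr[E_{m,j}]=(1+o(1))\binom mj\sum_{A\in\mathcal A_m}\frac{2^mw^A}{Z_2}\ \ge\ (1+o(1))\binom mj\frac{D^k}{Z_2}\,\Pr[\Gamma\text{ is tame with }m\text{ cycles, all odd}].$$
By (1) and Lemma 4.1, the right side tends to
$$\binom mj\frac{e^b}{1+b}\,e^{-\lambda'}e^{-\lambda}\frac{\lambda^m}{m!}=\binom mj e^{-2\lambda}\frac{\lambda^m}{m!}.$$
These limits sum to $1$ over $m$ and $j$, and the events are disjoint. So each lower bound is the true limit, and one of the events occurs with probability $1-o(1)$. Summing over $m$ shows that $N$ converges to Poisson$(\lambda)$.

*The prices.* Suppose $V(A,y)$ occurs as above, with witness $p$. For each chosen cycle $C$, delete one of its arcs. This leaves a directed spanning tree of $U_C$. Choose $r_g=\pm\frac12$ on $U_C$, with signs alternating along the tree, and put $r_g=0$ on all remaining goods.

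Then $\tau+r\in\{0,1\}^k$. Moreover, $Mr$ vanishes except at the $N$ roots, where it is $\pm1$ because the cycles are odd. So if the indifferent buyers purchase according to $\tau+r$, then $N$ goods are off by one unit and the rest clear.

Since $A$ is invertible, we can perturb $p$ so that each indifferent buyer strictly prefers her prescribed choice. A small enough perturbation keeps prices positive and changes nobody else's choice. This proves (1).

Finally, on $G$ any equilibrium has positive prices, and hence total demand exactly $s\mathbf 1$. By Lemma 3.2(3), an equilibrium exists if and only if $\tau$ is integral, that is, $N=0$. This proves (2). ∎

## 5. FAILURE OF CLEARING AT AND ABOVE THE THRESHOLD

We now bound the chance that a given nearby vector $t$ can be cleared. By Lemma 3.2, Proposition 3.4, the Cauchy–Schwarz inequality and (1),
$$\Pr[G\text{, and some prices admit actual demand }t]\le(1+o(1))\frac{Z_1}{Z_2}\le(1+o(1))\sqrt{\frac{Z_0}{Z_2}}=O\Big(\sqrt{Z_0/D^k}\Big). \tag{3}$$
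So it suffices to show that $Z_0$, which counts each basis once, is much smaller than $D^k$. We do this by making one ordering of each basis canonical, and showing that $M$ is rarely that one.[^3]

[^3]: Cheaper rearrangements along cycles also drive the impossibility results for planted matchings [Ding et al. 2023]. Finding long paths by depth-first search follows Krivelevich and Sudakov [2013].

LEMMA 5.1. *If $b\ge1$, then $Z_0/D^k\to0$. If $b>1$, then $Z_0/D^k\le e^{-\Omega(k)}$.*

PROOF. By (2), $Z_0/D^k\le\mathbb E[1/\operatorname{per}M]$, and $\operatorname{per}M$ exceeds the number of cycles in $\Gamma$. For $b\ge1$ the series $\sum_\ell b^\ell/\ell$ diverges. So by Lemma 4.1 the number of cycles tends to infinity in probability, which proves the first claim.

Now let $b>1$. Give every pair $(a,g)$ with $g\in a$ an independent cost, uniform on $[0,1]$. The cost of an ordering is the sum of the costs on its diagonal. Almost surely each basis has exactly one cheapest ordering. Hence $Z_0/D^k$ is the probability that $M$ is the cheapest ordering of a basis.

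When the columns of $M$ are distinct, the costs $c(g,h)$ of the pairs $(a^g,h)$ are independent. We may therefore generate them afresh for each $g$. Give the arc $g\to h$ length $c(g,h)-c(g,g)$. Moving each bundle one step along a cycle of negative length produces a cheaper ordering. So it is enough to show that $\Gamma$ has a negative cycle with probability $1-e^{-\Omega(k)}$.

*Growing a long negative path.* Let $\theta_L$ be the probability that $L$ independent arc lengths sum to at most $-1$. The lengths are symmetric, so $\theta_L\to\frac12$. Fix $L$ with $b^L\theta_L\ge3$, and put $R=d^L$. Fix $\delta>0$ small enough that $2R\delta<1$ and $(b(1-2R\delta))^L\theta_L\ge2$.

We keep a stack of goods whose bundles have not been revealed, and repeat the following step $T=\lfloor\delta k\rfloor$ times.

1. Pop the top good $g$. If the stack is empty, take any good not yet seen.
2. Reveal $L$ generations of partners starting from $g$, with their arc lengths, discarding any partner that has been seen before. Do not reveal the bundles of the goods in generation $L$.
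3. Call a good in generation $L$ a *child* of $g$ if its path from $g$ has length at most $-1$. Push all children onto the stack.

Each step sees at most $R$ new goods. So for large $k$, every revealed partner is new with conditional probability at least $1-2R\delta$. Within a step, the revealed tree is independent of its arc lengths, and the lengths along any path are independent. Given the past, the number of children is therefore at most $R$ and has mean at least $2$. By Azuma's inequality, the final stack holds at least $T/2$ goods with probability $1-e^{-\Omega(k)}$.

*Closing the cycle.* Because we use a stack, all goods on it are children of goods in one chain $g_0,g_1,\dots$, in which each good is a child of the previous one. Goods higher on the stack have parents no earlier in the chain. Each parent has at most $R$ children. So each of the top $\lfloor T/4\rfloor$ goods has a parent $g_i$ with $i\ge T/(4R)-1$.

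Call $g_i$ a *target* if $i\le T/(4R)-2$. There are $\Omega(k)$ targets. From every target to each of these top goods there is a simple path of length at most $-2$.

The bundles of the top goods are still unrevealed. Each contains a target with probability $\Omega(1)$, independently. With probability $1-e^{-\Omega(k)}$ at least one does. Its arc to that target has length at most $1$, and closes a negative cycle. ∎

PROOF OF THEOREM 2.4. For $b=1$, apply (3) with $t=s\mathbf 1$ and use Lemma 5.1.

For $b>1$, the right side of (3) is at most $e^{-c_0k}$ for some $c_0>0$ and all large $k$. Let $0<\varepsilon<1$. On $G$, prices with mismatch at most $\varepsilon k$ are positive, so the corresponding actual demand $t$ satisfies $\|t-s\mathbf 1\|_1\le\varepsilon k$. The number of such integer vectors is at most
$$2^{\varepsilon k}\binom{k+\lfloor\varepsilon k\rfloor}{k}\le e^{c_0k/2}$$
when $\varepsilon$ is small enough. By a union bound, mismatch at most $\varepsilon k$ is achievable with probability at most $e^{-k}+e^{-c_0k/2}$. ∎

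## 6. OPEN QUESTIONS

Several questions remain. First, our proofs use supply of order at least $k^5$ per good. Does the same threshold hold whenever supply tends to infinity? Second, Theorem 2.3 shows that the smallest achievable mismatch is at most $N$, and is zero exactly when $N$ is. Is it equal to $N$ with high probability? Third, how fast does the probability of equilibrium decay at $b=1$? Finally, our buyers are single-minded and our goods are symmetric. For buyers who also substitute between bundles, or for goods of unequal popularity, is there still one branching number that decides whether prices can coordinate the market?
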